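# Fast rank-based inference for high-dimensional linear factor copulas with unknown factor distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear proxies make inference for a factor copula fast, but they require a known scale on which the model is linear. Normal scores provide this scale for Gaussian factors, which generate no tail dependence. We show that the scale can instead be learned from the ranks, at no cost in the rate of convergence. We consider $n$ observations of $d$ variables from a linear factor copula with a fixed, known number $p\ge2$ of factors. The margins, the loadings, the joint law of the factors and the law of each residual are unknown. The factors need a positive bounded density but no moments, so skewness and tail dependence are allowed. We assume independent residuals with smooth positive densities, sufficiently varied loadings, and polynomially related $n$ and $d$. We construct a non-iterative estimator, with tuning constants depending on the bounds in these assumptions, that uses $nd$ operations up to logarithmic factors. Up to an affine change of coordinates, it recovers the loading directions, and the factor values in any fixed ball, with mean squared error $O(1/n+1/d)$. This rate cannot be improved even for Gaussian data with known margins. When $d=O(n)$, we also obtain confidence ellipsoids for the factor values with asymptotically correct average coverage.

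**Keywords:** factor copulas, ranks, tail dependence, proxies, minimax rate

**MSC 2020:** Primary 62H05, 62H25; secondary 62G05, 62C20

## 1 Introduction

Linear factor models explain $d$ variables by a small number $p$ of latent factors and one residual for each variable. From $n$ observations, principal components recover pervasive factors and their loadings, up to a linear change of coordinates, with mean squared error of order $1/n+1/d$ [1]. The law of the factors need not be specified. The variables must, however, be observed on the scale on which the model is linear.

In a copula model, each variable is observed through an unknown increasing function, and the linear scale is lost. If the latent vector is Gaussian or elliptical, its correlation matrix can be recovered from rank correlations [11,13,22]. Such copulas treat the two tails alike, whereas asset returns tend to be more dependent in the lower tail.

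The factor copulas of Krupskii and Joe [14] and the linear factor copulas of Oh and Patton [18] allow both asymmetry and tail dependence. They are fitted parametrically, by numerical integration or simulation. Proxies for the latent variables reduce this cost for non-overlapping factors [15] and for bi-factor models with parametric linking copulas [7]. They have also been used for nonparametric estimation with one factor [10].

Verhoijsen and Krupskiy [21] obtain fast inference with overlapping factors by combining Gaussian factors with normal residuals that follow a one-factor copula. The latent margins are then normal for all loadings, so normal scores restore the linear scale and weighted sums of the scores estimate the factors. They prove convergence for up to three Gaussian factors, letting first $n$ and then $d$ grow. They also show that their model generically has no tail dependence [21, Theorem 3.9], and they leave fast inference with tail dependence open. The obstacle is that, with non-Gaussian factors, each latent margin depends on unknown loadings and unknown distributions.

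Factor analysis from ranks goes back to Kruskal and Shepard [16], and theory exists for several neighbouring problems. Nonlinear factor models with known links are treated in [3,5]. With unknown links, the matrix of conditional means can be estimated at nonparametric rates [8,9], but this does not supply linear coordinates for the factors. Closest to our argument, Lyu and Fu [17] show that additive relations identify the unknown transformations in a noise-free post-nonlinear mixture, and they fit these by non-convex optimisation.

The main contribution of this article is an estimator that attains the rate $1/n+1/d$ from ranks alone, in nearly linear time, without a parametric or elliptical model for the factors. It requires independent residuals with smooth densities and sufficiently varied loadings (Condition 3.1). The rate applies to the loading directions and to the factor values in a fixed ball, and we prove a matching lower bound. We know of no earlier estimator, fast or otherwise, with this guarantee.

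The construction has three parts. First, the large number of variables is used to remove the noise from each column of ranks. This step borrows from neighbourhood smoothing [23] and regression on manifolds [2,8]. Second, a score function is learned for each variable from additive relations among the denoised columns, in the spirit of [6,17]. Both parts converge at nonparametric rates. Third, we correct the scores to first order, with sample splitting as in [4], and remove the remaining distortion separately within many disjoint groups of variables. Each group gives a noisy but nearly unbiased estimate of the factors, and their average attains the optimal rate.

Section 2 presents the model and the procedure, and Section 3 states the results. Section 4 counts the operations, and Section 5 discusses limitations. The appendices examine the condition on the loadings and contain the proofs.

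## 2 Model outline and inference

### 2.1 Model outline

For $i=1,\dots,n$ and $j=1,\dots,d$, we observe

$$
Y_{ij}=H_j(X_{ij}),\qquad X_{ij}=\lambda_j^TZ_i+\epsilon_{ij}. \tag{2.1}
$$

The functions $H_j$ are strictly increasing. The factors $Z_i\in\mathbb R^p$ have density $\pi$, and their coordinates may be dependent. The residual $\epsilon_{ij}$ has density $g_j$. All the $Z_i$ and $\epsilon_{ij}$ are independent, and $H_j$, $\lambda_j$, $\pi$ and $g_j$ are unknown.

The length of $\lambda_j$ can be absorbed in $H_j$ and $g_j$, so we take $|\lambda_j|=1$. An invertible affine map of the factors can be absorbed in the same way. The targets are therefore the factor values and the loading directions, up to one common affine map.

**Example 2.1.** Let the factors be independent and the loadings positive. Suppose that $\Pr(Z_{ik}<-x)\sim c_kx^{-\nu}$ and $\Pr(\epsilon_{ij}<-x)\sim c_0x^{-\nu}$, as for skew-$t$ factors and Student residuals. A standard regular variation calculation (see [18]) gives the lower tail dependence coefficient of variables $j$ and $l$ as

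$$
\sum_{k=1}^p\min(s_{jk},s_{lk})>0,\qquad s_{jk}=\frac{c_k\lambda_{jk}^\nu}{c_0+\sum_{k'=1}^pc_{k'}\lambda_{jk'}^\nu}.
$$

The upper coefficient uses the upper tail constants, so the two can differ.

### 2.2 Inference

Write $N=\min(n,d)$. Fix an integer $s>p/2+1$ and a number $\gamma$ with

$$
\frac{s}{4s-2}<\gamma<\min\Big\{\frac{s}{2s+p},\frac13\Big\}.
$$

This interval is non-empty when $p\ge2$. Set

$$
\delta=1/\lceil N^\gamma\rceil,\qquad h=N^{-1/(2s+p)},\qquad q=\lceil\log^2N\rceil .
$$

Let $\mathcal S_r$ be the splines of degree $r$ on $[0,1]$ with simple knots at the multiples of $\delta$. We write $\|f\|$ for the $L^2[0,1]$ norm and $\|f\|_{H^s}^2=\sum_{r=0}^s\|f^{(r)}\|^2$. A matrix symbol with one column subscript, such as $M_j$, denotes that column. For a set $D$ of rows, $\|x\|_D^2=n^{-1}\sum_{i\in D}|x_i|^2$. The procedure also uses positive tuning constants $\eta_1,\dots,\eta_4$ and $v_0$.

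Permute the columns at random and cut them into *groups* $(J,J')$, each consisting of two sets of $p$ columns. Half of the groups form $\mathcal A$, and all other columns form $\mathcal B$. Split the rows into three equal folds, up to rounding. Half of the first fold are *reference* rows, $q$ further rows are *pivots*, and the rest of that fold are *training* rows. The other two folds are *target* rows.

**Step 1: ranks and central rows.** For a non-reference row $i$, let $U_{ij}$ be the fraction of reference rows $i'$ with $Y_{i'j}<Y_{ij}$. Given the reference rows,

$$
M_{ij}:=\mathbb E(U_{ij}\mid Z_i)=m_j(\lambda_j^TZ_i),\qquad m_j(t)=\operatorname*{ave}_{i'}\int_{X_{i'j}-t}^\infty g_j(x)\,dx. \tag{2.2}
$$

Call row $i$ *$\eta$-central* if at most a fraction $\kappa/(8p)$ of the values $U_{ij}$, $j\in\mathcal A$, lie outside $[\eta,1-\eta]$. Here $\kappa$ is the constant in Condition 3.1. For $k=1,2,3$, let $D_k$ be the $\eta_k$-central target rows. Let $D_4$ be the $\eta_4$-central training rows.

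**Step 2: denoising.** Let $T_i\in\mathbb R^q$ have coordinates $|\mathcal A|^{-1}\sum_{j\in\mathcal A}U_{vj}U_{ij}$, one for each pivot $v$. Choose as centres a maximal $h$-separated subset of $\{T_i:i\in D_3\}$ in the maximum norm.

For each centre $T_c$ and each $j\in\mathcal B$, regress $U_{ij}$ on a polynomial of degree less than $s$ in $T_i-T_c$. Use the rows of $D_4$ with $|T_i-T_c|_\infty\le h$, and minimise the mean squared residual plus $h^{2s}$ times the sum of squared coefficients. For $i\in D_3$, let $\hat M_{ij}$ be the prediction from the nearest centre, truncated to $[0,1]$.

**Step 3: screening.** For $S\subset\mathcal B$, divide $\mathbb R^{S}$ into cubes of side $1/\log N$. Let $\operatorname{vol}(S)$ be the total volume of the cubes containing a point $(\hat M_{ij})_{j\in S}$ with $i\in D_1$. Accept a group $(J,J')$ in $\mathcal B$ if $\operatorname{vol}(S)\ge v_0$ for $S=J$, for $S=J'$, and for each pair with one column in $J$ and one in $J'$. Let $\mathcal G$ be the set of accepted groups, and let $(J_0,J_0')$ be the first of them.

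**Step 4: learning the scores.** For each $j\in\mathcal B$, minimise

$$
\sum_{S\in\{J_0,J_0'\}}\Big\|f(\hat M_j)-\sum_{l\in S}f_l(\hat M_l)\Big\|_{D_3}^2+\delta^2\Big(\|f\|_{H^s}^2+\sum_{l\in J_0\cup J_0'}\|f_l\|_{H^s}^2\Big) \tag{2.3}
$$

over $f,f_l\in\mathcal S_s$, subject to the linear constraint

$$
\Gamma_j(f):=\frac1n\sum_{i\in D_1}f(\hat M_{ij})\Big(\hat M_{ij}-\operatorname*{ave}_{i'\in D_1}\hat M_{i'j}\Big)=1 .
$$

Denote the minimising $f$ by $\tilde f_j$, and put $\tilde Z_i=(\tilde f_l(\hat M_{il}))_{l\in J_0}$. Let $P$ be the least squares projection, over the rows of $D_1$, onto affine functions of $\tilde Z_i$. Let $\tilde\lambda_j$ be the slope of $P\tilde f_j(\hat M_j)$. The *corrected scores* are

$$
\hat X_{ij}=\tilde f_j(\hat M_{ij})+\tilde f_j'(\hat M_{ij})(U_{ij}-\hat M_{ij}). \tag{2.4}
$$

**Step 5: proxies.** For each $(J,J')\in\mathcal G$ and $j\in J'$, write $\tilde\lambda_j=\sum_{l\in J}\tilde c_l\tilde\lambda_l$. Minimise

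$$
\Big\|\hat X_j-\sum_{l\in J}\tilde c_l\hat X_l-f(\hat M_j)-\sum_{l\in J}f_l(\hat M_l)\Big\|_{D_2}^2+\delta^2\Big(\|f'\|^2+\sum_{l\in J}\|f_l'\|^2\Big) \tag{2.5}
$$

over $f,f_l\in\mathcal S_1$. Denote the minimising $f$, which is unique up to a constant, by $\hat e_j$. The factors nearly cancel in the response, so $\hat e_j$ estimates the nonlinear distortion left in column $j$. On $D_1$, put $w_j=(I-P)\{\hat X_j-\hat e_j(\hat M_j)\}$ and

$$
\hat Z_i=\tilde Z_i+\frac1{|\mathcal G|}\sum_{(J,J')\in\mathcal G}\tilde\Lambda_{J'}^{-1}(w_{ij})_{j\in J'}, \tag{2.6}
$$

where $\tilde\Lambda_{J'}$ has rows $\tilde\lambda_j^T$, $j\in J'$.

**Step 6: loadings.** For each $j\in\mathcal B$, minimise

$$
\big\|\hat X_j-\hat Z\tilde\lambda_j-f(\hat M_j)-\tilde Z\beta\big\|_{D_1}^2+\delta^2\|f'\|^2 \tag{2.7}
$$

over $f\in\mathcal S_1$ and $\beta\perp\tilde\lambda_j$. Set $\hat\lambda_j=\tilde\lambda_j+\hat\beta$.

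These six steps form one *run*. To cover all rows and columns, make a second run with the first two folds exchanged and the other half of the groups as $\mathcal A$. Regress the first set of proxies on the second over their common rows. Apply the fitted affine map to the second set of proxies, and its inverse transpose to the second set of loadings. Keep the first estimate wherever there are two, and set $\hat Z_i=0$ wherever there is none.

## 3 Theoretical results

All proofs are in Appendix B. Let $\mathbb B(r)$ be the closed ball of radius $r$ about the origin. For a list of at most $p$ vectors, let $\sigma(\cdot)$ be the smallest singular value of the matrix they form. For two unit vectors, $\sigma(u,v)=\min|u\pm v|/\sqrt2$, which is a metric on lines. A group $(J,J')$ is *$\kappa$-regular* if

$$
\sigma(\lambda_l:l\in J)\ge\kappa,\qquad \sigma(\lambda_j:j\in J')\ge\kappa,\qquad \sigma(\lambda_l,\lambda_j)\ge\kappa\quad(l\in J,\ j\in J').
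$$

Thus its loadings form two bases with no direction in common.

**Condition 3.1.** Fix $p\ge2$, an integer $s>p/2+1$, a constant $\kappa\in(0,1)$, and positive non-increasing functions $\omega_0,\omega_1$ with $\omega_1(t)\to0$ as $t\to\infty$.

(i) For all $z$ and $t\ge0$, $\omega_0(|z|)\le\pi(z)\le1/\kappa$ and $\Pr(|Z_i|>t)\le\omega_1(t)$.

(ii) For all $j$, $x$ and $t\ge0$, $g_j(x)\ge\omega_0(|x|)$ and $\Pr(|\epsilon_{ij}|>t)\le\omega_1(t)$. The derivatives of $g_j$ of orders $0,\dots,s-1$ are continuous and bounded by $1/\kappa$.

(iii) At least a fraction $\kappa$ of all possible groups $(J,J')$ of $2p$ distinct columns are $\kappa$-regular.

Every bounded, continuous, positive density satisfies (i) for suitable $\kappa,\omega_0,\omega_1$. Normal, logistic and Student residuals, with parameters in compact sets, satisfy (ii). Part (iii) is examined in Appendix A.

The first result explains why the linear scale can be learned. A function of one index that is nearly additive in other indices must be nearly affine.

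**Lemma 3.2.** (Stability of additive relations) *Let $u,u_1,\dots,u_p$ be unit vectors with $\sigma(u_1,\dots,u_p)\ge b>0$ and $\sigma(u,u_l)\ge b$ for all $l$. There is $C_*=C_*(p,b)\ge1$ such that, for every $r\ge1$ and all continuous $G,G_1,\dots,G_p$,*

$$
\min_{\alpha,\beta}\|G(t)-\alpha-\beta t\|_{L^2[-r,r]}\le C(p,b,r)\Big\|G(u^Tz)+\sum_{l=1}^pG_l(u_l^Tz)\Big\|_{L^2(\mathbb B(C_*r))}.
$$

For $R\ge1$, we measure the error of an estimator by

$$
\mathcal E_R=1\wedge\inf_{B,b}\Big\{\frac1n\sum_{i:|Z_i|\le R}|B\hat Z_i+b-Z_i|^2+\frac1d\sum_{j=1}^d\sin^2\angle(B^{-T}\hat\lambda_j,\lambda_j)\Big\},
$$

where $B$ ranges over invertible matrices and $b$ over $\mathbb R^p$. The sine is taken to be one if $\hat\lambda_j=0$. The next theorem is the main result.

**Theorem 3.3.** (Rate of convergence) *Fix the quantities in Condition 3.1, and fix $\gamma$, $R\ge1$ and $K\ge1$. There are tuning constants and a constant $C$, depending only on these, with the following property. If Condition 3.1 holds and $\max(n,d)\le N^K$, the rank-based estimator of Section 2.2 satisfies*

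$$
\mathbb E\,\mathcal E_R\le C\Big(\frac1n+\frac1d\Big).
$$

*It can be computed in at most $Cnd(1+\log N)^C$ arithmetic operations and comparisons.*

Neither Gaussianity nor knowledge of the margins permits a better rate.

**Theorem 3.4.** (Minimax lower bound) *Suppose that standard normal factors and residuals satisfy Condition 3.1(i)–(ii), and that $\kappa$ is below a constant depending only on $p$. For each $R\ge1$ there is $c>0$ such that, for all large $n$ and $d$,*

$$
\inf\sup\mathbb E\,\mathcal E_R\ge c\Big(\frac1n+\frac1d\Big).
$$

*The infimum is over all estimators, which may use the $X_{ij}$ themselves. The supremum is over models with these normal laws that satisfy Condition 3.1(iii).*

The last result provides standard errors. For one run and $i\in D_1$, define

$$
\hat\Sigma_i=\frac1{|\mathcal G|^2}\sum_{(J,J')\in\mathcal G}\hat W_{iJ'}\hat W_{iJ'}^T,\qquad \hat W_{iJ'}=\tilde\Lambda_{J'}^{-1}\big(\hat X_{ij}-\tilde f_j(\hat M_{ij})\big)_{j\in J'}.
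$$

**Theorem 3.5.** (Confidence ellipsoids) *In the setting of Theorem 3.3, let $N\to\infty$ with $d=O(n)$, and consider one run. There is a random affine image $Z_i^\circ=AZ_i+a$ of the factors, with $A$, $A^{-1}$ and $a$ bounded in probability, such that for every $x\ge0$,*

$$
\frac1{|D_1|}\#\big\{i\in D_1:(\hat Z_i-Z_i^\circ)^T\hat\Sigma_i^{-1}(\hat Z_i-Z_i^\circ)\le x\big\}\ \xrightarrow{\ \Pr\ }\ \Pr(\chi_p^2\le x).
$$

## 4 Numerical implementation

The ranks cost $O(nd\log n)$ operations and the vectors $T_i$ cost $O(ndq)$. On the high-probability event of Lemma B.2, there are $O(h^{-p})=O(d)$ centres, and each training row is used for a bounded number of them. The centres can be found greedily. Each local regression has $O(q^s)$ coefficients, so Step 2 costs $nd$ times a power of $\log N$. Step 3 requires only sorting.

Each of (2.3), (2.5) and (2.7) is a least squares problem in $O(1/\delta)$ unknowns with at most one linear constraint. In a B-spline basis, each row of the design has a bounded number of non-zero entries. Forming and solving the normal equations therefore costs $O(n+\delta^{-3})=O(n)$, since $\gamma<1/3$. There are $O(d)$ such problems.

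If the budget in Theorem 3.3 is exceeded, or a step is undefined, the procedure stops and returns zeros. The proof shows that this has probability $O(1/N)$.

## 5 Discussion

Under Condition 3.1, unknown margins and unknown heavy-tailed factors change neither the rate of factor analysis nor the order of its cost beyond logarithmic factors. Overlapping loadings, an obstacle for earlier proxy methods, are what determines the linear scale here.

The result has limits. The tuning constants depend on the bounds in Condition 3.1, and we have not studied their choice or the finite-sample behaviour of the estimator. The model allows tail dependence, but the guarantee for factor values is confined to a fixed ball, and we do not estimate tail coefficients or residual laws. Finally, skewness enters (2.1) through the factors and independent residuals, whereas in [21] it enters through a residual copula. Neither model contains the other, and treating their combination remains open.

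## Appendix

## A Validity of Condition 3.1(iii)

Suppose that the loadings are drawn independently from a law under which $2p$ draws form, with positive probability, two bases with no direction in common. For small $\kappa$, the probability of a $\kappa$-regular group then exceeds $\kappa$. By the strong law for U-statistics, Condition 3.1(iii) holds almost surely for all large $d$.

This covers loadings drawn from any density on $\mathbb R^p$ and then normalised, however small its support. It also covers bi-factor loadings, where each variable loads on a global factor and one of $p-1$ sector factors. There it suffices that each sector has positive probability and that the two non-zero loadings have a joint density. One variable from each sector, together with one more from the first sector, then gives a basis almost surely. Two independent such bases almost surely share no direction.

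## B Proofs

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed in Theorem 3.3 and on the radii under discussion. We take $N$ large, which suffices because $\mathcal E_R\le1$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $C\exp(-c\log^2N)$. Since $nd\le N^{K+1}$, such events may be intersected over all rows, columns and groups.

We use two facts about least squares. Let $\hat v$ minimise $\|y-\Phi v\|^2+\|\Psi v\|^2$, where $\Phi$ and $\Psi$ are linear. Then $(\Phi\hat v,\Psi\hat v)$ is an orthogonal projection of $(y,0)$. It is therefore linear in $y$, and for every $v$,

$$
\|\Phi(\hat v-v)\|^2+\|\Psi(\hat v-v)\|^2\le\|y-\Phi v\|^2+\|\Psi v\|^2. \tag{B.1}
$$

Here $y$ may be replaced by its projection onto the range of $\Phi$. Next, let $\zeta$ have independent, centred, uniformly bounded entries, and let $\mathcal L$ be a fixed linear map into a Euclidean space with $\|\mathcal Ly\|\le C\|y\|_D$. Taking a trace gives

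$$
\mathbb E\|\mathcal L\zeta\|^2\le C\operatorname{rank}(\mathcal L)/n. \tag{B.2}
$$

**Proof of Lemma 3.2.** The argument is a quantitative form of the classical differencing method [12]. Let $F$ be the function on the right-hand side and $\Delta$ its norm. Write $u=\sum c_lu_l$, ordered so that $|c_1|\ge|c_2|\ge\cdots$. The distance from $u$ to the line through $u_1$ is at least $b$ and at most $(p-1)|c_2|$. Hence $|c_1|\ge|c_2|\ge b/p$.

For $k=1,2$, define $v_k$ by $u_l^Tv_k=1\{l=k\}/c_k$. These vectors are bounded, and $u^Tv_k=1$. The mixed difference of $F$ with increments $xv_1$ and $yv_2$ removes every $G_l$. At $t=u^Tz$, it equals

$$
Q(t,x,y)=G(t+x+y)-G(t+x)-G(t+y)+G(t).
$$

Integrate its square over a cylinder of radius one with axis $u$. For large enough $C_*$, this gives $\|Q(\cdot,x,y)\|_{L^2[-r-2,r+2]}\le C\Delta$ whenever $|x|,|y|\le2$.

Let $\psi$ be a smooth even probability density supported in $[-1,1]$, and put $\varphi=\psi*\psi$. Integrating $Q$ against $\psi'(x)\psi'(y)$ gives $(\varphi*G)''$. Thus $\varphi*G$ is uniformly within $C\Delta$ of an affine function on $[-r-2,r+2]$. Consequently, $\varphi*\varphi*G$ is within $C\Delta$ of the same function on $[-r,r]$. Integrating $Q$ against $\varphi(x)\varphi(y)$ gives $G-2\varphi*G+\varphi*\varphi*G$, which has $L^2$ norm at most $C\Delta$. The result follows. $\square$

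**Lemma B.1.** *W.h.p., at least a fraction $\kappa/2$ of the groups in each half are $\kappa$-regular. The derivatives of $m_j$ up to order $s$ are bounded by $1/\kappa$. For each $r\ge1$, there are constants $c,\eta>0$ and $r'>r$ such that, w.h.p., $m_j'\ge c$ on $[-r,r]$ for all $j$, and*

$$
|Z_i|\le r\ \Longrightarrow\ i\text{ is }\eta\text{-central}\ \Longrightarrow\ |Z_i|\le r'.
$$

*Proof.* The fraction of regular groups has mean at least $\kappa$, and it changes by $O(1/d)$ under a transposition. The bounded differences inequality for permutations gives the first claim. The upper bounds on the derivatives follow from (2.2). W.h.p., a fraction at least $c$ of the reference values in each column lie in $[-2,2]$. Therefore $m_j'(t)=\operatorname{ave}g_j(X_{i'j}-t)\ge c\,\omega_0(r+2)$ on $[-r,r]$.

Choose $x>r$ with $\omega_1(x-r)\le\kappa/(16p)$. The lower bounds on the densities give $\eta>0$ such that $\Pr(X_{ij}<-x)$ and $\Pr(X_{ij}>x)$ are at least $2\eta$. Choose $x'$ with $\Pr(|X_{ij}|\ge x')\le\eta/4$ for all $j$. By Hoeffding's inequality, w.h.p. $U_{ij}\in[\eta,1-\eta]$ whenever $|X_{ij}|\le x$, and $U_{ij}\notin[\eta,1-\eta]$ whenever $|X_{ij}|>x'$.

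If $|Z_i|\le r$, the conditional expected fraction of values outside $[\eta,1-\eta]$ is thus at most $\kappa/(16p)$. On the other hand, every regular group has two columns with $|\lambda_j^TZ_i|\ge\kappa|Z_i|/\sqrt p$. Such columns make up a fraction at least $\kappa/(2p)$ of $\mathcal A$. If $|Z_i|>r'$ and $r'$ is large, each has $|X_{ij}|>x'$ with conditional probability at least $1/2$. The expected fraction is then at least $\kappa/(4p)$. Hoeffding's inequality across columns completes the proof. $\square$

From now on we condition on the grouping and the reference rows. We choose radii $r_k$ successively and take $\eta_k,r_k'$ from Lemma B.1:

$$
r_1=R,\qquad r_2=C_*(r_1'+1),\qquad r_3=C_*(r_2'+1),\qquad r_4=r_3'+1.
$$

Here $C_*=C_*(p,\kappa'/2)$, where $\kappa'$ comes from Lemma B.3. That constant depends on the radii only through $r_1'$, so the choice is not circular. W.h.p., $D_1\subset D_2\subset D_3$. Put $I_k=[-r_k'-1,r_k'+1]$.

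Binomial tail bounds, applied on a grid, give two further properties w.h.p.

* **(C1)** For fixed $c'>0$, each ball with centre in $\mathbb B(r_4)$ and radius $t\in[c'h,1]$ contains between $cnt^p$ and $Cnt^p$ of the training factors. The same holds for the target factors.
* **(C2)** For each $j$, each interval of length $\delta$ contains at most $Cn\delta$ of the values $\lambda_j^TZ_i$, $i\in D_3$, and at most $Cn\delta$ of the values $M_{ij}$, $i\in D_3$.

For (C2), note that both variables have bounded densities on the event $|Z_i|\le r_3'$. By (C1), $|D_1|\ge cn$, and the sample covariance matrix of the $Z_i$ over $D_1$ is at least $cI$.

**Lemma B.2.** *W.h.p., $|\hat M_{ij}-M_{ij}|\le\delta$ for all $i\in D_3$ and $j\in\mathcal B$. Moreover, there are $O(h^{-p})$ centres, and each training row is used for $O(1)$ of them.*

*Proof.* For each pivot $v$, put $\tau_v(z)=|\mathcal A|^{-1}\sum_{j\in\mathcal A}M_{vj}\,m_j(\lambda_j^Tz)$. These functions have bounded derivatives up to order $s$. Hoeffding's inequality gives, w.h.p., for all training and target rows,

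$$
|T_i-\tau(Z_i)|_\infty\le d^{-1/2}\log N\le h^s. \tag{B.3}
$$

Fix a small constant $b>0$. W.h.p. there are pivots $v(0),\dots,v(p)$ such that $Z_{v(0)}$ is within $b^2$ of the origin and $Z_{v(k)}$ is within $b^2$ of $b$ times the $k$th coordinate vector. The map $\chi=((\tau_{v(k)}-\tau_{v(0)})/b)_{k=1}^p$ has Jacobian matrix

$$
\frac1{|\mathcal A|}\sum_{j\in\mathcal A}m_j'(0)\,m_j'(\lambda_j^Tz)\,\lambda_j\lambda_j^T+O(b).
$$

By Lemma B.1, the first term is at least $cI$ on $\mathbb B(r_4'+1)$. For small $b$, it follows that $(\chi(z)-\chi(z'))^T(z-z')\ge c|z-z'|^2$ on this ball. Thus $\chi$ is injective there, its inverse has bounded derivatives up to order $s$, and $\tau$ is bi-Lipschitz.

Consider a centre $T_c$ with factor value $Z_c$. Its regression uses every training row with $|Z_i-Z_c|\le c_1h$, for some constant $c_1>0$. Every row that it uses or predicts has $|Z_i-Z_c|\le Ch$. The factor values of different centres are $ch$-separated, which proves the counting claims.

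Take the Taylor polynomial of degree $s-1$ of $m_j(\lambda_j^T\chi^{-1}(\cdot))$ at $\chi(Z_c)$. Since $\chi$ is linear in $p+1$ coordinates of $\tau$, this gives a polynomial $Q^*$ in $T-T_c$ with coefficient vector of bounded norm. By (B.3), $|Q^*(T_i)-M_{ij}|\le Ch^s$ on all these rows.

Let $\ell$ denote a sufficiently large fixed power of $\log N$, which may increase from line to line. Given the factors, the errors $U_{ij}-M_{ij}$ are independent of the design, because $j\notin\mathcal A$. Their projection onto the $O(q^s)$ regressors has squared Euclidean norm at most $\ell$ w.h.p., by Hoeffding's inequality in an orthonormal basis. The regression has at least $cnh^p\ge ch^{-2s}$ rows. Let $Q$ be the fitted polynomial minus $Q^*$. By (B.1),

$$
\operatorname{ave}Q(T_i)^2\le\ell h^{2s},\qquad |\text{coefficients of }Q|\le\ell .
$$

By Taylor expansion of $Q\circ\tau$ and (B.3), there is a polynomial $Q_0$ on $\mathbb R^p$, of degree less than $s$, with $|Q(T_i)-Q_0(Z_i)|\le\ell h^s$ on the rows used or predicted. The maxima of $|Q_0|$ on the balls of radii $c_1h$ and $Ch$ about $Z_c$ are comparable. Also, $|Q_0|$ exceeds half of the first maximum on a sub-ball of radius $c'h$. By (C1), both squared maxima are at most $C\operatorname{ave}Q_0(Z_i)^2$. The prediction error is therefore at most $\ell h^s\le\delta$, since $\gamma<s/(2s+p)$. $\square$

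**Lemma B.3.** *There are constants $v_0,\kappa'>0$ such that, w.h.p., every $\kappa$-regular group in $\mathcal B$ is accepted and every accepted group is $\kappa'$-regular. In particular, $|\mathcal G|\ge cd$.*

*Proof.* Put $b=1/\log N$, and let $S$ be a tested set whose loadings have smallest singular value $\sigma$. If $\sigma\ge\kappa$, the image of $\mathbb B(1/2)$ under $z\mapsto(m_j(\lambda_j^Tz))_{j\in S}$ contains a cube of side $c$. By (C1) and Lemma B.2, each point of this cube is within $b$ of an observed point. Hence $\operatorname{vol}(S)\ge(c/3)^{|S|}$, which determines $v_0$.

In general, the points $(\lambda_j^TZ_i)_{j\in S}$, $i\in D_1$, lie in a bounded slab of width $C\sigma$. This slab is covered by $C(\sigma+b)b^{-|S|}$ cubes of side $b$. Applying the Lipschitz functions $m_j$ and adding errors $\delta\le b$ increases the count by at most a constant factor. Thus $\operatorname{vol}(S)\le C(\sigma+b)$, and acceptance forces $\sigma\ge v_0/(2C)$. $\square$

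For columns $j_0,\dots,j_p\in\mathcal B$, not necessarily distinct, and functions $f_0,\dots,f_p\in H^1[0,1]$, define

$$
\mathcal N_k^2=\Big\|\sum_vf_v(\hat M_{j_v})\Big\|_{D_k}^2+\delta^2\sum_v\|f_v'\|^2,\qquad F(z)=\sum_vf_v(m_{j_v}(\lambda_{j_v}^Tz)).
$$

Let $\bar f\in\mathcal S_1$ denote the piecewise linear interpolant of $f$, so that $\|\bar f'\|\le\|f'\|$.

**Lemma B.4.** *W.h.p., the following hold for $k\le3$, all columns in $\mathcal B$ and all $H^1$ functions:*

$$
\|f(\hat M_j)-f(M_j)\|_{D_3}+\|\bar f(\hat M_j)-f(M_j)\|_{D_3}\le C\delta\|f'\|, \tag{B.4}
$$

$$
\|F\|_{L^2(\mathbb B(r_k))}\le C\mathcal N_k. \tag{B.5}
$$

*Suppose further that $k\le2$, that $\{j_1,\dots,j_p\}$ is one of the two sets of an accepted group, and that $\sigma(\lambda_{j_0},\lambda_{j_v})\ge\kappa'/2$ for $v\ge1$. Then there are numbers $\alpha,\beta$ with*

$$
\|f_0(m_{j_0}(t))-\alpha-\beta t\|_{L^2(I_k)}+\|f_0(\hat M_{j_0})-\alpha-\beta Z\lambda_{j_0}\|_{D_k}+\delta|\beta|\le C\mathcal N_{k+1}. \tag{B.6}
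$$

*Proof.* By Cauchy–Schwarz and Lemma B.2, the square of either difference in (B.4), in row $i$, is at most $C\delta\int_{|x-M_{ij}|\le2\delta}f'(x)^2dx$. Summing and using (C2) proves (B.4).

The same bound, integrated against the bounded density, shows that interpolation changes $F$ by at most $C\delta\sum\|f_v'\|$ in $L^2(\mathbb B(r_k))$. It therefore suffices to prove (B.5) for $f_v\in\mathcal S_1$. On this space of dimension $O(1/\delta)$, consider the quadratic forms

$$
\mathcal Q_i=F(Z_i)^2\,1\{|Z_i|\le r_k\}+\delta^2\sum_v\|f_v'\|^2,
$$

one for each target row. They are independent with a common mean $\mathcal Q$. The oscillation of $F$ is at most $\sum\|f_v'\|$, so $0\le\mathcal Q_i\le C\delta^{-2}\mathcal Q$.

We apply the matrix Chernoff inequality [19, Theorem 1.1]. If $n'$ independent positive semidefinite matrices of order $m$ have mean $I$ and norm at most $L$, their average is at least $I/2$ with probability at least $1-me^{-n'/(8L)}$. Working modulo the null space of $\mathcal Q$, and using $n\delta^2\ge cN^{1/3}$, we obtain $\operatorname{ave}\mathcal Q_i\ge\mathcal Q/2$ w.h.p. Target rows with $|Z_i|\le r_k$ belong to $D_k$, and $\pi$ is bounded below on $\mathbb B(r_k)$. With (B.4), this proves (B.5).

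Lemma 3.2 and (B.5) at level $k+1$ bound the first term of (B.6). Since $f_0$ has oscillation at most $\|f_0'\|$, it follows that $|\beta|\le C(\|f_0'\|+\mathcal N_{k+1})$. This bounds the third term. Finally, put $G=f_0\circ m_{j_0}-\alpha-\beta t$ and use

$$
G(t)^2\le C\int_{|x-t|\le\delta}\{G(x)^2/\delta+\delta G'(x)^2\}\,dx .
$$

By (C2), $\|G(Z\lambda_{j_0})\|_{D_k}\le C(\|G\|_{L^2(I_k)}+\delta\|G'\|_{L^2(I_k)})\le C\mathcal N_{k+1}$. Together with (B.4), this bounds the second term. $\square$

**Proof of Theorem 3.3.** Let $\mathcal F$ be generated by the grouping, the factors, and all entries other than those in target rows and columns of $\mathcal B$. The events above are $\mathcal F$-measurable, as are $\hat M$, $\mathcal G$, $\tilde f_j$, $\tilde Z$ and $\tilde\lambda_j$. We work on the intersection of these events and take expectations given $\mathcal F$. The remaining $U_{ij}$ are then independent with means $M_{ij}$. Put $\rho=\delta^{2-1/s}$. The choice of $\gamma$ gives $\rho^2=o(1/N)$.

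*The learned scores are nearly linear.* Extend $m_j^{-1}$ from $m_j(I_3)$ to a function on $[0,1]$ with bounded $C^s$ norm. Replace its $s$th derivative by its averages between knots, and integrate $s$ times with the same initial values. This gives $\phi_j\in\mathcal S_s$ with $\|\phi_j\|_{H^s}\le C$ and $\phi_j(\hat M_{ij})=\lambda_j^TZ_i+O(\delta)$ on $D_3$. Also,

$$
\Gamma_j(\phi_j)=\Gamma_j^0+O(\delta),\qquad \Gamma_j^0=\frac1n\sum_{i\in D_1}\lambda_j^TZ_i\Big(M_{ij}-\operatorname*{ave}_{i'\in D_1}M_{i'j}\Big)\in[c,C],
$$

because $m_j'\ge c$ and the sample variance of $\lambda_j^TZ_i$ is at least $c$.

Expand $\lambda_j$ in each of the bases $J_0$ and $J_0'$, with bounded coefficients $c_l$. The choice $f=\phi_j/\Gamma_j(\phi_j)$, $f_l=c_l\phi_l/\Gamma_j(\phi_j)$ is feasible in (2.3) and has value $O(\delta^2)$. Hence $\|\tilde f_j\|_{H^s}\le C$, and both fitted additive relations have $\mathcal N_3\le C\delta$.

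By the triangle inequality, $\lambda_j$ is at $\sigma$-distance at least $\kappa'/2$ from every vector of at least one of the two bases. Thus (B.6) gives bounded $a_j,b_j$ such that

$$
E_j(t)=\tilde f_j(m_j(t))-a_j-b_jt,\qquad L_{ij}=a_j+b_j\lambda_j^TZ_i
$$

satisfy

$$
\|E_j\|_{L^2(I_2)}+\|\tilde f_j(\hat M_j)-L_j\|_{D_2}\le C\delta. \tag{B.7}
$$

The constraint reads $1=b_j\Gamma_j^0+O(\delta)$, so $b_j\ge c$. Since $\|E_j\|_{H^s(I_2)}\le C$, the interpolation inequality $\|E'\|_{L^2}\le C\|E\|_{L^2}^{1-1/s}\|E\|_{H^s}^{1/s}$ gives

$$
\|E_j'\|_{L^2(I_2)}\le C\delta^{1-1/s}. \tag{B.8}
$$

*Choice of coordinates.* The vector $(L_{il})_{l\in J_0}$ is a well-conditioned affine image of $Z_i$, within $C\delta$ of $\tilde Z_i$ in $\|\cdot\|_{D_2}$. Its regression on $\tilde Z_i$ over $D_1$ is thus an affine map within $C\delta$ of the identity. Applying the inverse of that map to it gives $Z_i^\circ=AZ_i+a$, with $A$, $A^{-1}$ and $a$ bounded, such that

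$$
PZ^\circ=\tilde Z\ \text{ on }D_1,\qquad \|Z^\circ-\tilde Z\|_{D_2}\le C\delta .
$$

Put $\xi=Z^\circ-\tilde Z$ and $\lambda_j^\circ=b_jA^{-T}\lambda_j$. Then $L_j=Z^\circ\lambda_j^\circ+\text{constant}$. With (B.7), this gives

$$
(I-P)L_j=\xi\lambda_j^\circ,\qquad|\tilde\lambda_j-\lambda_j^\circ|\le C\delta. \tag{B.9}
$$

In particular, $\tilde\Lambda_J^{-1}$ and $\tilde\Lambda_{J'}^{-1}$ are bounded for accepted groups.

*Expansion of the corrected scores.* Since $s\ge3$, both $\tilde f_j'$ and $\tilde f_j''$ are bounded. Taylor's formula in (2.4) gives

$$
\hat X_{ij}=L_{ij}+E_j(\lambda_j^TZ_i)+\zeta_{ij}+O(\delta^2),\qquad \zeta_{ij}=\tilde f_j'(\hat M_{ij})(U_{ij}-M_{ij}).
$$

The $\zeta_{ij}$ are independent, centred and bounded. Extend $E_j\circ m_j^{-1}$ from $m_j(I_2)$ by constants, and let $e_j\in\mathcal S_1$ be its interpolant. By (B.4) and (B.8),

$$
\hat X_j=L_j+e_j(\hat M_j)+\zeta_j+O(\rho),\qquad\delta\|e_j'\|\le C\rho. \tag{B.10}
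$$

Here and below, $O(\rho)$ denotes an $\mathcal F$-measurable vector of norm at most $C\rho$ on the rows under consideration. Similarly, the interpolant $\psi_j$ of $\tilde f_j$ satisfies

$$
\|L_j-\psi_j(\hat M_j)\|_{D_2}\le C\delta,\qquad\|\psi_j'\|\le C. \tag{B.11}
$$

*The proxies.* Fix an accepted group and $j\in J'$. Write $\lambda_j^\circ=\sum_{l\in J}c_l\lambda_l^\circ$. By (B.9), $|c_l-\tilde c_l|\le C\delta$. Moreover,

$$
L_j-\sum_l\tilde c_lL_l=\sum_l(c_l-\tilde c_l)L_l+\text{constant}.
$$

By (B.10) and (B.11), the response $y=\hat X_j-\sum\tilde c_l\hat X_l$ in (2.5) equals

$$
y=e_j(\hat M_j)+\sum_{l\in J}f_l^*(\hat M_l)+\zeta+O(\rho),\qquad \zeta=\zeta_j-\sum_{l\in J}\tilde c_l\zeta_l .
$$

Up to constants, $f_l^*=(c_l-\tilde c_l)\psi_l-\tilde c_le_l$. Thus $f_l^*\in\mathcal S_1$ and $\delta\|(f_l^*)'\|\le C\rho$.

Since $\|(I-P)Z\|_{D_1}\le C\delta$, inequality (B.6) with $k=1$ implies

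$$
\|(I-P)f(\hat M_j)\|_{D_1}\le C\mathcal N_2 \tag{B.12}
$$

for any functions $f,f_l$ attached to $j$ and $J$. Let $\mathcal L$ be the linear map $y\mapsto(I-P)\hat e_j(\hat M_j)$. It is $\mathcal F$-measurable and has rank $O(1/\delta)$. Combine (B.12) with (B.1), first with $v=0$ and then with response $y-\zeta$ and $v=(e_j,(f_l^*))$. This shows that $\mathcal L$ has bounded norm and that

$$
\mathcal L(y-\zeta)=(I-P)e_j(\hat M_j)+O(\rho).
$$

The distortion $e_j$ therefore cancels in $w_j$. By (B.9) and (B.10),

$$
w_j=\xi\tilde\lambda_j+\zeta_j-(P\zeta_j+\mathcal L\zeta)+O(\rho).
$$

The term in parentheses is centred and depends only on the noise in its own group. By (B.2), its expected squared norm is at most $C/(n\delta)$. There are at least $cd$ disjoint accepted groups, so substitution in (2.6) gives

$$
\hat Z_i-Z_i^\circ=\frac1{|\mathcal G|}\sum_{(J,J')\in\mathcal G}W_{iJ'}+\Delta_i,\qquad W_{iJ'}=\tilde\Lambda_{J'}^{-1}(\zeta_{ij})_{j\in J'}, \tag{B.13}
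$$

where

$$
\mathbb E\|\Delta\|_{D_1}^2\le C\Big(\rho^2+\frac1{nd\delta}\Big)=o(1/N). \tag{B.14}
$$

Hence $\mathbb E\|\hat Z-Z^\circ\|_{D_1}^2\le C/N$.

*The loadings.* For $\beta\perp\tilde\lambda_j$, put $\mathcal N^2=\|f(\hat M_j)+\tilde Z\beta\|_{D_1}^2+\delta^2\|f'\|^2$. We claim that

$$
|\beta|\le C\mathcal N. \tag{B.15}
$$

Indeed, $\tilde Z\beta=\sum_{l\in J_0}\beta_l\tilde f_l(\hat M_l)$ is additive, so (B.5) and (B.7) give

$$
\|f(m_j(\lambda_j^Tz))+\beta^T(Az+a)\|_{L^2(\mathbb B(1))}\le C(\mathcal N+\delta|\beta|).
$$

The odd part of this function under $z\mapsto2\lambda_j\lambda_j^Tz-z$ is $\beta^TA(I-\lambda_j\lambda_j^T)z$. It follows that the distance from $\beta$ to the line through $\lambda_j^\circ$ is at most $C(\mathcal N+\delta|\beta|)$. By (B.9), this distance is at least $|\beta|/2$, which proves (B.15).

Write $\lambda_j^\circ=(1+\theta)(\tilde\lambda_j+\beta^*)$ with $\beta^*\perp\tilde\lambda_j$. Then $|\theta|+|\beta^*|\le C\delta$. By (B.10) and (B.11), the response in (2.7) is

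$$
f^*(\hat M_j)+\tilde Z\beta^*+\zeta_j+(Z^\circ-\hat Z)\tilde\lambda_j+O(\rho),
$$

where $f^*=e_j+\theta\psi_j/(1+\theta)+\text{constant}$ and $\delta\|(f^*)'\|\le C\rho$. By (B.1) and (B.15), the map from the response to $\hat\beta$ is linear and bounded. It is $\mathcal F$-measurable and has rank less than $p$. Applying (B.2) to $\zeta_j$ and (B.1) to the rest gives

$$
\mathbb E|\hat\beta-\beta^*|^2\le C\big(n^{-1}+\mathbb E\|\hat Z-Z^\circ\|_{D_1}^2+\rho^2\big)\le C/N .
$$

Thus $\mathbb E\sin^2\angle(A^T\hat\lambda_j,\lambda_j)\le C/N$ for every $j\in\mathcal B$.

*Combining the runs.* Let $\Delta_0$ be the sum of $\|\hat Z-Z^\circ\|_{D_1}$ over the two runs. On the intersection of their high-probability events, $\Delta_0^2$ has expectation at most $C/N$. By Markov's inequality, $\Delta_0$ exceeds any fixed small constant with probability $O(1/N)$.

The common rows include all rows of the third fold with $|Z_i|\le1$. W.h.p. these number at least $cn$ and have sample covariance at least $cI$. When $\Delta_0$ is small, the fitted affine map is therefore within $C\Delta_0$ of the exact map between the two coordinate systems. It adds at most $C\Delta_0^2$ to the loss. Every row with $|Z_i|\le R$, and every column, is covered by a run. Take $B=A^{-1}$ and $b=-A^{-1}a$ from the first run, and bound the loss by one on the exceptional events. This gives $\mathbb E\,\mathcal E_R\le C/N$. The operation count was given in Section 4. $\square$

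**Proof of Theorem 3.4.** Fix unit vectors $u_1,\dots,u_{2p}$, any $p$ of which are linearly independent, and assign them cyclically to the columns. These loadings, and all sufficiently small perturbations of them, satisfy Condition 3.1(iii) for small $\kappa$ and large $d$.

*The term $1/d$.* Reveal the loadings, the matrix $X$ and the set $S=\{i:|Z_i|\le R\}$. The $Z_i$, $i\in S$, are conditionally independent. Each has a law $N(\mu_i,\Sigma)$ restricted to $\mathbb B(R)$, where $\Sigma=(I+\sum_j\lambda_j\lambda_j^T)^{-1}$ has eigenvalues of order $1/d$. If $|\mu_i|\le R/2$, the conditional density of $Z_{i1}$ is at most $C\sqrt d$, so its variance is at least $c/d$. The number $n'$ of such rows in $S$ has expectation at least $cn$.

Let $\Pi$ be the projection, on $S$, onto affine functions of $\hat Z_i$. Its rank is at most $p+1$. The first term of the loss is at least $n^{-1}|(I-\Pi)(Z_{i1})_{i\in S}|^2$, which never exceeds $R^2$. The conditional expectation of this quantity is at least

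$$
\frac1n\sum_{i\in S}(1-\Pi_{ii})\operatorname{Var}(Z_{i1}\mid X,S)\ge\frac{c(n'-p-1)}{nd}.
$$

Truncation at one costs at most a factor $R^2$, so $\mathbb E\,\mathcal E_R\ge c/d$.

*The term $1/n$.* Reveal $X$ and the factors. Keep the first half of the loadings fixed. Leave each other loading unchanged or turn it through the angle $\theta=c_0/\sqrt n$ in a fixed direction. The Varshamov–Gilbert bound [20, Chapter 2] gives $e^{cd}$ such configurations, any two differing in at least $cd$ columns. Their pairwise Kullback–Leibler divergences are at most $c_0^2d/2$. For small $c_0$, Fano's inequality shows that every test between them has worst-case error probability at least $1/2$.

It remains to show that, for small $c_1$, no estimate has loss below $c_1^2\theta^2$ under two configurations. Suppose otherwise, and let $B_1,B_2$ be the corresponding matrices acting on the estimated loadings. By averaging, the fixed half contains one column of each type $u_1,\dots,u_{p+1}$ for which both angular errors are $O(c_1\theta)$. Thus $B_2B_1^{-1}x_k=t_ky_k$ for $k\le p+1$, where $x_k$ and $y_k$ equal $u_k+O(c_1\theta)$.

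Expand $x_{p+1}$ and $y_{p+1}$ in the first $p$ vectors of their lists. The coefficients are bounded away from zero and agree up to $O(c_1\theta)$. Hence $t_k/t_{p+1}=1+O(c_1\theta)$, and $B_2B_1^{-1}$ is proportional to $I+O(c_1\theta)$. The root mean squared angle between the two configurations is then $O(c_1\theta)$. It is also at least $c\theta$, a contradiction for small $c_1$. Therefore $\sup\mathbb E\,\mathcal E_R\ge c/n$. $\square$

**Proof of Theorem 3.5.** Use $Z^\circ$ and $\mathcal F$ from the proof of Theorem 3.3. By (B.8) and the boundedness of $E_j''$, the functions $E_j'$ tend to zero uniformly on $I_2$. Since $b_j\ge c$ and $m_j'\le C$, it follows that $\tilde f_j'(\hat M_{ij})\ge c$ for $i\in D_1$.

For these rows, each of the events $X_{ij}<-2$ and $X_{ij}>2$ has conditional probability at least $c$. The values of $U_{ij}$ on the two events differ by at least $c$, so $\operatorname{Var}(U_{ij}\mid\mathcal F)\ge c$. The vectors $W_{iJ'}$ in (B.13) are thus independent, centred and bounded, with covariance matrices at least $cI$. Also, $\hat W_{iJ'}=W_{iJ'}+O(\delta)$.

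First omit $\Delta_i$ from the quadratic form in the theorem. By Lyapunov's central limit theorem and the law of large numbers, the resulting statistics converge in law to $\chi_p^2$, uniformly in $i\in D_1$. They are conditionally independent across rows, and $|D_1|\ge cn$. Their empirical distribution function therefore has the stated limit.

Finally, $\hat\Sigma_i\ge cI/d$ for all but a vanishing fraction of rows. Since $d=O(n)$, (B.14) gives $\mathbb E\,d\|\Delta\|_{D_1}^2\to0$. By Markov's inequality, restoring $\Delta_i$ changes the square root of the statistic by $o(1)$ outside a vanishing fraction of rows, so the limit is unchanged. $\square$
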